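# A SHORT PROOF OF FINITE CONVERGENCE OF LUKŠAN'S DUAL METHOD FOR THE MINIMAX QUADRATIC SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof that Lukšan's dual method solves the quadratic subproblem of nonlinear minimax approximation in finitely many steps. The matrix of the subproblem is assumed symmetric positive definite and the arithmetic exact. No assumption of independence or nondegeneracy is made. Zero gradients, at which two of the original formulae divide by zero, are covered by allowing an empty basis. Progress is measured by a linear function, and one identity shows both that this function increases and that the active set determines its value.

*Keywords:* Minimax approximation, quadratic programming, dual method, finite convergence.

*AMS Classification:* 65K05, 90C20.

## 1. INTRODUCTION

Let $M=\{1,\dots,m\}$. Methods of recursive quadratic programming, such as those of Han [5], minimize the maximum of smooth functions $f_i(x)$, $i\in M$, by solving at each iterate the problem

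$$\text{minimize }\ \varphi(s,z)=\tfrac12 s^TGs+z\quad\text{subject to }\ f_i+a_i^Ts\le z,\ \ i\in M. \tag{1.1}$$

Here $f_i\in R$ and $a_i\in R^n$ are the current values and gradients, and $G$ is symmetric positive definite. Write $H=G^{-1}$, $A=[a_1,\dots,a_m]$, $K=A^THA$, $f=[f_1,\dots,f_m]^T$ and $e=[1,\dots,1]^T$. With a point $(u,z)\in R^{m+1}$ we associate

$$s=-HAu,\qquad v=Ku+ze-f,\qquad L=z+f^Tu. \tag{1.2}$$

Thus $v_i=z-f_i-a_i^Ts$ is the slack of the $i$-th constraint.

Lukšan's dual method [8] keeps multipliers $u\ge0$ with $e^Tu=1$ and a set $I$ of constraints with zero slack. It selects a violated constraint $k$ and raises $u_k$ until $v_k=0$, dropping from $I$ any index whose multiplier would turn negative. The main result of [8], Theorem 4.1, states that this process solves (1.1) in finitely many steps. Its proof rests on eight lemmas and two preliminary theorems. It introduces parametric primal and dual problems and expands $\varphi$ along each step, once for independent and once for dependent gradients. A linearly constrained version of the method is treated in [7].

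The method descends from that of Goldfarb and Idnani [4], which requires a strictly convex objective. A recent account of the latter, also based on expanding the objective, is given by Schmelzer and Stoll [10]. Semidefinite problems are treated by Boland [1] and by Forsgren, Gill and Wong [2], and related finite methods on the simplex are due to Wolfe [11] and Kiwiel [6]. The usual argument for such methods shows that a quadratic objective improves strictly, and that its value is the optimum of a subproblem determined by $I$. Hence no set $I$ can recur.

We keep the counting of sets and obtain both of its premises from the identity

$$\bar L-L=u^T\bar v-\bar u^Tv$$

for two points whose multipliers sum to one. During a step only the index $k$ contributes to the right-hand side, and for two basic points with the same set $I$ no index contributes. The proof needs no auxiliary optimization problems, no duality theorem and no expansion of an objective along a step. Steps of zero length, steps of zero curvature and restarts all fall under one inequality.

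Section 2 verifies the direction of the method and the updates of its index sets. Section 3 proves that $L$ increases. Section 4 states the algorithm, matches it with the one printed in [8], and proves finite convergence in exact arithmetic.

All formulae of the method are Lukšan's. So are the observations that the ratio test always has a candidate and that the number $\beta_l$ below stays nonzero; we prove both again. Describing a direction by the linear equations it satisfies is standard [2]. It is also classical that a quadratic objective agrees with a linear function at complementary points, and van de Panne and Whinston [9] used symmetry to simplify the convergence proof of the quadratic simplex method. Our contribution is the use of the identity above as the entire argument for progress.

## 2. ANALYSIS OF THE DIRECTION

Let $e_i$ denote the $i$-th unit vector of $R^m$. Let $J\subset M$ be a set, possibly empty, such that the vectors $a_i$, $i\in J$, are linearly independent. The principal submatrix of $K$ on $J$ is then positive definite. Let $C$ be its inverse, extended by zeros to an $m\times m$ matrix. For $i\notin J$ put

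$$p=Ce,\qquad q_i=CKe_i,\qquad y_i=e_i-q_i,\qquad \beta_i=e^Ty_i,\qquad \delta_i=e_i^TKy_i. \tag{2.1}$$

For every $x$, the vector $KCx$ agrees with $x$ on $J$. Therefore $Ky_i$ and $e-Kp$ vanish on $J$, and

$$\delta_i=y_i^TKy_i=(Ay_i)^TH(Ay_i)\ge0 .$$

If $a_i=Ax$ with $x$ supported in $J$, then $q_i=CKx=x$. Thus $\delta_i=0$ exactly when $a_i$ is a combination of the vectors indexed by $J$. In that case $q_i$ is the unique vector of coefficients, and $Ay_i=0$.

**Definition 2.1.** *With $J$ as above, the pair $(I,J)$ is admissible if either $I=J$ (the nonsingular case), or $I=J\cup\{l\}$ with $l\notin J$, $\delta_l=0$ and $\beta_l\ne0$ (the singular case).*

For an admissible pair with $I\neq\emptyset$ and an index $k\notin I$, define

$$\begin{aligned}
\gamma&=\beta_k/e^Tp, & d&=y_k-\gamma p &&\text{if } I=J,\\
\gamma&=0, & d&=y_k-(\beta_k/\beta_l)\,y_l &&\text{if } I\ne J,
\end{aligned} \tag{2.2}$$

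and $\rho=\delta_k+\beta_k\gamma$. In the first line $e^Tp=e^TCe>0$, so $\rho\ge0$ in both cases.

**Lemma 2.1.** *The vector $d$ is supported in $I\cup\{k\}$, with $d_k=1$ and $e^Td=0$. The vector $g=Kd+\gamma e$ vanishes on $I$, and $g_k=\rho$.*

*Proof.* The assertions about $d$ are read off from (2.2). In the singular case $Ky_l=0$ and $\gamma=0$, so in both cases

$$g=Ky_k+\gamma(e-Kp).$$

Both terms vanish on $J$. In the singular case $g_i=a_i^THAy_k$ for all $i$, and $a_l$ is a combination of the $a_i$, $i\in J$, so $g_l=0$ too. Finally, $g_k=\delta_k+\gamma(1-e^Tq_k)=\rho$. □

The index sets are changed by two operations.

*Addition of $k\notin I$.* Put $k$ into $I$. If $\delta_k\ne0$, put it into $J$ as well; otherwise set $l:=k$.

*Removal of $j\in I$.* Delete $j$ from $I$ and from $J$. If the two sets still differ and the $j$-th component $q_{lj}$ of the old vector $q_l$ is nonzero, put $l$ into $J$.

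**Lemma 2.2.** *A removal preserves admissibility, and so does an addition if $I=\emptyset$ or $\rho\ne0$. If the pair is singular before and after such an operation, then $q_l$ does not change.*

*Proof.* Consider an addition. If $\delta_k\ne0$, the enlarged set $J$ is independent, and a relation $a_l=Aq_l$, if present, persists with the same coefficients. If $\delta_k=0$, then either $I=\emptyset$ and $\beta_k=1$, or $\beta_k\gamma=\rho\neq0$. Either way $I=J$ and $\beta_k\ne0$, so $k$ can serve as $l$.

A removal is trivial if $I=J$ or $j=l$. Otherwise consider the relation $a_l=Aq_l$. If $q_{lj}=0$, it persists with the same coefficients. If $q_{lj}\ne0$, then $a_l$ is not a combination of the vectors remaining in $J$, so the new set $J=I$ is independent. □

## 3. ANALYSIS OF THE PROGRESS

Bars denote the quantities (1.2) belonging to a second point $(\bar u,\bar z)$.

**Lemma 3.1.** *If $e^Tu=e^T\bar u=1$, then*

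$$\bar L-L=u^T\bar v-\bar u^Tv. \tag{3.1}$$

*Proof.* Subtract $\bar u^Tv=\bar u^TKu+z-f^T\bar u$ from $u^T\bar v=u^TK\bar u+\bar z-f^Tu$ and use the symmetry of $K$. □

**Definition 3.1.** *Suppose that $u\ge0$, $e^Tu=1$ and $v$ vanishes on $I$. The point $(u,z)$ is basic for $I$ if $u$ is supported in $I$. It is intermediate for $(I,k)$ if $u$ is supported in $I\cup\{k\}$ and $v_k<0$ (so that $k\notin I$).*

Let $(I,J)$ be admissible and let $(u,z)$ be intermediate for $(I,k)$. We define a *move* from this point. If $I=\emptyset$, then $u=e_k$, and we put

$$\bar u=e_k,\qquad \bar z=f_k-K_{kk}. \tag{3.2}$$

If $I\ne\emptyset$, we put

$$\begin{gathered}
\alpha_1=-\frac{v_k}{\rho},\qquad \alpha_2=-\frac{u_j}{d_j}=\min_{i:\,d_i<0}\Bigl(-\frac{u_i}{d_i}\Bigr),\qquad \alpha=\min(\alpha_1,\alpha_2),\\
\bar u=u+\alpha d,\qquad \bar z=z+\alpha\gamma,
\end{gathered} \tag{3.3}$$

where $\alpha_1=\infty$ if $\rho=0$. A minimizing index $j\in I$ exists because $d_k=1$ and $e^Td=0$. Thus $\alpha_1>0$ and $0\le\alpha<\infty$. The move is called *full* if $I=\emptyset$ or $\alpha=\alpha_1$, and *partial* otherwise.

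**Lemma 3.2.** *A full move gives a point basic for $I\cup\{k\}$, with $\bar L>L$. A partial move gives a point intermediate for $(I\setminus\{j\},k)$, with $\bar L\ge L$.*

*Proof.* In (3.3) we have $\bar v=v+\alpha g$. By Lemma 2.1 and the choice of $\alpha$, the vector $\bar u$ is nonnegative, has sum one and is supported in $I\cup\{k\}$. Moreover, $\bar v$ vanishes on $I$, and

$$0\le u_k\le\bar u_k,\qquad v_k\le\bar v_k\le0. \tag{3.4}$$

The same is evident for (3.2). A partial move has $\bar v_k<0$ and $\bar u_j=0$. A full move has $\bar v_k=0$ and $\bar u_k>0$, since $\bar u_k$ is $1$ or $u_k+\alpha_1$. The new point is therefore of the stated kind.

Only the index $k$ contributes to the right-hand side of (3.1), so

$$\bar L-L=\bar u_k\,|v_k|-u_k\,|\bar v_k| .$$

This is nonnegative by (3.4). For a full move the first term is positive and the second is zero. □

## 4. THE ALGORITHM AND ITS CONVERGENCE

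In the notation of Sections 2 and 3 the method reads as follows.

**Algorithm 4.1.**

*Step 1.* Take any $k\in M$ and set $I:=J:=\emptyset$.

*Step 2.* Set $u:=e_k$, $z:=f_k-K_{kk}$ and go to Step 5.

*Step 3.* If $v\ge0$, stop and return $(s,z)$. Otherwise take any $k$ with $v_k<0$.

*Step 4.* Make the move (3.3). Go to Step 5 if it is full and to Step 6 if it is partial.

*Step 5.* Add $k$ and go to Step 3.

*Step 6.* Remove $j$. Go to Step 2 if $I=\emptyset$ and to Step 4 otherwise.

Algorithm 4.1 of [8] is the case in which Step 3 takes a smallest $v_k$. Its eight steps correspond to ours as follows.

(a) Steps 1, 2, 3 and 5 keep their numbers. Our Step 4 comprises Steps 4 and 8 of [8], which use the first and the second line of (2.2). For $i\in I$, the number $-d_i$ is written there as $q_{ki}+\gamma_kp_i$ and $w_i$, respectively. Our Step 6 comprises Steps 6 and 7 and the branch $j=l$ of Step 8.

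(b) In [8] the quantities $v_k$, $q_l$ and $C$ are updated instead of recomputed, which gives the same values. The update $(1-\alpha/\alpha_1)v_k$ equals $v_k+\alpha\rho=\bar v_k$. The vector $q_l$ is carried over, as Lemma 2.2 permits. The matrix $C$ becomes $C+y_iy_i^T/\delta_i$ when $i$ enters $J$, and $C-Ce_je_j^TC/C_{jj}$ when $j$ leaves $J$. These are the standard partitioned-inverse formulae (see [3]). Their denominators are positive because $J$ stays independent.

(c) When $I$ is reduced to a single index $i$, Steps 2 and 6 of [8] set $J=\{i\}$ and divide by $a_i^THa_i$. For $a_i\ne0$ our rules also give $J=\{i\}$. For $a_i=0$ the printed formula is undefined, and our rules continue with $J=\emptyset$ and $l=i$.

The following theorem therefore contains Theorem 4.1 of [8]. It applies to the printed algorithm on every run that avoids the division by zero in (c), in particular whenever all $a_i$ are nonzero. With the convention in (c) it applies to every run.

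**Theorem 4.1.** *Let $G$ be symmetric positive definite and let $a_i$, $f_i$, $i\in M$, be arbitrary. In exact arithmetic, and for any choices of $k$ and $j$ that it permits, Algorithm 4.1 is well defined and stops after finitely many steps with the unique solution of (1.1). Step 3 is entered at most $\sum_{r=1}^{n+1}\binom mr$ times.*

*Proof.* Steps 1, 2 and 5 produce an admissible pair and a point basic for $I=\{k\}$. A point basic for $I$ with $v_k<0$ is intermediate for $(I,k)$. On a return from Step 6, Step 2 is the move (3.2), and a full move in Step 4 has $\rho\ne0$. By induction, Lemmas 2.2 and 3.2 show that $(I,J)$ stays admissible, that every move starts at an intermediate point, and that Step 3 is always entered with a point basic for $I$. So all steps are defined.

Each partial move shrinks $I$, and a move with $I=\emptyset$ is full. Hence, after choosing $k$, the algorithm returns to Step 3 by at most $|I|$ partial moves followed by one full move. By Lemma 3.2, $L$ has then increased strictly. But two points basic for the same set have the same $L$, because both products in (3.1) vanish. So no set $I$ occurs twice at Step 3. Since $1\le|I|\le|J|+1\le n+1$ there, the algorithm stops within the stated bound.

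At the stop $v\ge0$, so $(s,z)$ is feasible for (1.1). Let $(s',z')$ be any feasible pair. For $i\in I$ we have $f_i+a_i^Ts=z$, hence $z'-z\ge a_i^T(s'-s)$. Averaging with the weights $u_i$ and using $Au=-Gs$ gives $z'-z\ge-s^TG(s'-s)$, that is,

$$\varphi(s',z')-\varphi(s,z)\ge\tfrac12(s'-s)^TG(s'-s).$$

Thus $(s,z)$ is optimal. Any optimal pair has $s'=s$, and then $z'=z$. □

At a basic point $u^Tv=0$, so $s^TGs=u^TKu=f^Tu-z$ and $L=2\varphi(s,z)$. The strict increase of $\varphi$ between basic points, which is Theorems 2.1 and 3.1 of [8], is therefore a consequence of Lemma 3.2. Since the proof does not depend on how $H$ and $C$ are stored, it also covers, in exact arithmetic, the factorized implementation suggested at the end of [8].
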